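\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{problem}[2][Problem]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}\hskip \labelsep {\bfseries #2}]}{\end{trivlist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Truthful online scheduling under dynamic speed-scaling\\ with a logarithmic competitive ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a preemptive machine that draws power $s^\alpha$ at speed $s$, where $\alpha\ge2$, and serves users who arrive over time. The release time, workload and delay penalty of a job are all private, but a user cannot declare an earlier release time or a smaller workload than the true one. We give a deterministic truthful online mechanism whose weighted flow time plus energy is $O(\log\alpha)$ times the offline optimum. The best published bound we know is $O(\alpha/\log\alpha)$, even for algorithms that are given the true data. On a machine of fixed speed $1+\eps$, with $0<\eps\le1$, the construction is truthful and $O(\log(1+1/\eps))$-competitive for weighted flow time against a unit speed optimum, where the previous bound was $1+1/\eps$. The mechanism may hold back finished jobs, and it settles payments after delivery. We claim neither budget balance nor polynomial running time. We also show that every deterministic mechanism that fixes delivery times on arrival has ratio $\Omega(\alpha/\log\alpha)$.
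\end{abstract}

\paragraph{Keywords:}
scheduling, energy management, weighted flow time, online algorithms, mechanism design.

\section{Introduction}

Electricity is one of the main expenses of a computing service. Whoever runs such a service must keep deciding how much of it to spend, and on whose behalf.

Dynamic speed-scaling is the standard model for the first decision. It goes back to Yao, Demers and Shenker~\cite{YDS}: the machine can run at any speed $s$, and then draws power $s^\alpha$. Slow execution is cheap but makes the users wait. Albers and Fujiwara~\cite{AF} therefore proposed to minimize the sum of energy and flow time.

For weighted jobs arriving online, Bansal, Pruhs and Stein~\cite{BPS} obtained a competitive ratio that depends only on $\alpha$. The fractional relaxation of the objective admits a ratio independent of $\alpha$~\cite{BCP}. For the objective itself, the best published ratio we know is $O(\alpha/\log\alpha)$; see~\cite{BCP,DH}. On a machine of fixed speed no constant ratio is possible for weighted flow time~\cite{BC}, even with randomization~\cite{Lin}. Logarithmic ratios are known in terms of the spread of the weights~\cite{BD}, and of the sizes or densities~\cite{AT}. With speed $1+\eps$, the rule Highest Density First is $(1+1/\eps)$-competitive~\cite{BLMP}.

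These algorithms need data that only the users have. D\"urr, Je\.z and V\'asquez~\cite{DJV} asked how an operator can obtain it. They gave a truthful mechanism whose payments cover the energy and exceed it by a factor of at most $\alpha+1$. It has three restrictions: all jobs are present at time $0$, the workloads are public, and the job order is independent of the declared penalties. Because of the last one, the social cost has no constant guarantee against the best order. The same authors study a game with declared deadlines in~\cite{DJV2}. For online arrivals at fixed speed, Eden, Feldman, Fiat and Taub~\cite{EFFT} design mechanisms for weighted completion time that commit to the schedule of a job when it arrives.

In this paper we remove all three restrictions. Jobs arrive online and may be preempted, and all their parameters are private. As usual in online mechanism design~\cite{Porter,HKMP}, a user cannot claim to arrive earlier or to need less work than he does, and the operator may hold a finished job before returning it. We give deterministic truthful mechanisms with the following competitive ratios:
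\begin{itemize}
\item $O(\log\alpha)$ for weighted flow time plus energy, for every $\alpha\ge2$ (Theorem~\ref{thm:A});
\item $O(\log(1+1/\eps))$ for weighted flow time with speed $1+\eps$, for $0<\eps\le 1$ (Theorem~\ref{thm:B});
\item $O(1+\log\Delta)$ for weighted flow time without extra speed, where $\Delta$ is the ratio of the largest to the smallest density (Theorem~\ref{thm:B}).
\end{itemize}
The first two bounds improve exponentially on the dependence on $\alpha$ and $\eps$ cited above, although the earlier algorithms face no incentive constraints. The third matches the bound of Azar and Touitou~\cite{AT} in this parameter. Our constants are large, so the improvements are asymptotic. Unlike~\cite{DJV}, we do not relate the payments to the energy bill. Theorem~\ref{thm:prompt} shows that the first bound is out of reach for deterministic mechanisms that let each arriving user choose from a menu of delivery times.

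The ordering rule starts from an observation of~\cite{DJV}, made independently by Megow and Verschae~\cite{MV}: a schedule can be read backwards as a schedule in which the penalties act as processing times. We build such a reversed schedule directly. In it, every job gets a release date close to its own length, which prevents a small amount of light work from interrupting a heavy job. We also distort the penalties by a small power of the density, so that jobs of very different densities hardly interact. The artificial release dates play the role of the dummy jobs of~\cite{AT}, and Lemma~\ref{lem:bar} follows the volume argument of~\cite{BD,AT}.

We do not prove that this rule is monotone in the declarations. Instead, the operator holds each job until it would have finished under every more favorable declaration. This is a version of the output ironing of Parkes and Duong~\cite{PD}. The difficulty is to bound its cost, because each held job is held on account of a different hypothetical run, with its own order and speeds. We show that one such run per density class controls all the held jobs, and that all these runs can be compared with a single offline solution.

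\section{The Model}

There are $n$ users, each with one job. The \emph{type} of user $j$ is $\theta_j=(r_j,w_j,p_j)$. It consists of a release time $r_j\ge0$, a workload $w_j>0$ and a delay penalty $p_j>0$. As in~\cite{DJV}, the letter $w$ stands for work and $p$ for the weight in the objective. The \emph{density} of the job is $p_j/w_j$. For a set $S$ of jobs we write $w(S)$ and $p(S)$ for the sums of workloads and penalties. For an instance $J$, we write $J[a,t]$ for the set of jobs with $a\le r_j\le t$. Job $i$ is \emph{older} than job $j$ if $(r_i,i)$ lexicographically precedes $(r_j,j)$. Logarithms are to base $2$, and powers of two may have negative exponents.

A schedule specifies at each time a speed $s(t)$ and a released job to work on. Preemption is free. Job $j$ is returned to its user at a \emph{delivery time} $D_j$, which must not precede its completion. The energy and the weighted flow time are
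\[
E=\int_0^\infty s(t)^\alpha\,dt,\qquad
F=\sum_j p_j(D_j-r_j)=\int_0^\infty p(\{j: r_j\le t<D_j\})\,dt .
\]

User $j$ declares a type $(\hat r_j,\hat w_j,\hat p_j)$ with $\hat r_j\ge r_j$, $\hat w_j\ge w_j$ and $\hat p_j>0$. These restrictions express that he cannot submit a job before he has it, and that a job receiving less than its workload is useless to him. The operator learns of the job at time $\hat r_j$, provides $\hat w_j$ units of work, delivers the result and charges an amount $b_j$. The cost of the user is $p_j(D_j-r_j)+b_j$. Payments may depend on all declarations, including later ones.

\subsection{Desirable properties}

We look for a deterministic mechanism with nonnegative payments that is
\begin{itemize}
\item \emph{online}: the speed, the running job and the deliveries at time $t$ depend only on declarations received by time $t$;
\item \emph{truthful}: whatever the others declare, each user minimizes his cost by declaring his true type;
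\item \emph{$\rho$-competitive}: under true declarations, the social cost is at most $\rho$ times the offline optimum.
\end{itemize}
Payments are transfers and are not part of the social cost. We place no limit on the computation done by the operator.

\section{Optimizing social cost}

We treat two problems together.

\begin{problem}{A}
The operator chooses the speed, and $\alpha\ge2$. The social cost is $E+F$, and $\OPT$ is its infimum over all schedules.
\end{problem}

\begin{problem}{B}
The operator has a machine of speed $1+\eps$, where $0\le\eps\le1$. The social cost is $F$, and $\OPT$ is its minimum on a machine of speed $1$.
\end{problem}

In this section we take the declarations at face value, and define a speed rule and an ordering rule. The two are connected by the following notion. A set $U\subseteq J[0,t]$ is a \emph{cover at time $t$ for the speed function $s$} if
\begin{equation}\label{eq:cover}
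w(J[a,t]\setminus U)\le\int_a^t s(\tau)\,d\tau\qquad\text{for all } 0\le a\le t .
\end{equation}
Its \emph{penalty} is $p(U)$. In any schedule with speed $s$, the jobs that are released and not completed by time $t$ form a cover. A cover for $s$ is also a cover for every larger speed function.

\subsection{The speed rule}

Let $G(t)=0$ if no job is released by time $t$. Otherwise let $G(t)$ be the smallest power of two $z$ for which some cover at time $t$ for the \emph{constant} speed $z^{1/\alpha}$ has penalty at most $z$.

Every $z\ge p(J[0,t])$ passes this test. A value $z<\min_j p_j$ can pass only with the empty cover, which requires $tz^{1/\alpha}\ge\min_j w_j$. Hence $G$ is well defined and takes finitely many values on each bounded interval. It does not increase between release times, so it is a step function. The value $G(t)$ depends only on $J[0,t]$, and not on the order in which jobs have been processed.

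The next lemma uses the one-sided maximal inequality of Hardy and Littlewood~\cite{HL}, which was brought to speed-scaling in~\cite{BKP}. It states that for measurable $f\ge0$ and $\alpha>1$,
\begin{equation}\label{eq:HL}
\int_0^\infty\Big(\sup_{0\le a<t}\frac1{t-a}\int_a^t f\Big)^{\alpha}dt\le\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha}\int_0^\infty f^\alpha .
\end{equation}
For $\alpha\ge2$ the constant is at most $4$.

\begin{lemma}\label{lem:energy}
In Problem A we have $\int_0^\infty G(t)\,dt\le 8\,\OPT$.
\end{lemma}

\begin{proof}
Fix a schedule with speed $s^*$ and finite costs $E^*$ and $F^*$. Let $U^*(t)$ be its set of released and uncompleted jobs at time $t>0$, and let $M(t)=\sup_{0\le a<t}\frac1{t-a}\int_a^t s^*$. Then $U^*(t)$ is a cover for the constant speed $M(t)$. So every power of two that is at least $\max\{p(U^*(t)),M(t)^\alpha\}$ passes the test, and
\[
G(t)\le 2p(U^*(t))+2M(t)^\alpha .
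\]
By~\eqref{eq:HL}, the integral of the right-hand side is at most $2F^*+8E^*$.
\end{proof}

Covers for constant speeds can be joined into a cover for a varying speed.

\begin{lemma}\label{lem:glue}
Let $g$ be a step function on $[0,t]$ whose values are zero or powers of two, and let $K\ge1$. Suppose that at every time $\tau\le t$ there is a cover for the constant speed $g(\tau)^{1/\alpha}$ with penalty at most $Kg(\tau)$. Then there is a cover at time $t$ for the speed function $g^{1/\alpha}$ with penalty at most $(K+1)G(t)$.
\end{lemma}

\begin{proof}
We prove the following claim. Let $z$ be zero or a power of two, and let $U$ be a cover at a time $\tau\le t$ for the constant speed $z^{1/\alpha}$. Then there is a cover at time $\tau$ for $g^{1/\alpha}$ with penalty at most $p(U)+Kz$. The lemma is the case $\tau=t$ and $z=G(t)$.

We use induction on the number of values of $g$ that are smaller than $z$. If $g\ge z$ on $[0,\tau]$, then $U$ itself will do. Otherwise let $c=\sup\{a\le\tau: g(a)<z\}$. Choose $\tau'\le c$ such that $z':=g(\tau')<z$ and no job is released in the open interval $(\tau',c)$. The assumption of the lemma and the induction hypothesis give a cover $U'$ at time $\tau'$ for $g^{1/\alpha}$ with $p(U')\le 2Kz'\le Kz$.

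We check~\eqref{eq:cover} for $U\cup U'$. Fix $a\le\tau$ and consider the jobs of $J[a,\tau]\setminus(U\cup U')$. Those released by time $\tau'$, if there are any, have total work at most $\int_a^{\tau'}g^{1/\alpha}$. The others are released in $[\max\{a,c\},\tau]$. Their total work is at most $z^{1/\alpha}$ times the length of this interval, and $g\ge z$ in its interior. The two bounds add up to at most $\int_a^\tau g^{1/\alpha}$.
\end{proof}

\subsection{The ordering rule}

The rule has a parameter $\delta\in[0,1/2]$ and is given a step function $s$, the \emph{reference speed}. Put $\gamma=1/\log(1/\delta)\le1$, with $\gamma=0$ if $\delta=0$. For each integer $k$ let $y_k=2^{(1+\gamma)k}$. For each job $j$ define
\[
k_j=\lfloor\log(w_j/p_j)\rfloor,\qquad
\tilde p_j=p_j2^{-\gamma k_j},\qquad
q_j=2^{\lfloor\log\tilde p_j\rfloor},\qquad
\ell_j=w_j/y_{k_j}.
\]
We call $k_j$ the \emph{level}, $q_j$ the \emph{floor} and $\ell_j$ the \emph{length} of the job. A high level means a low density. The definitions give
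\begin{equation}\label{eq:round}
p_j\le 2^{-k_j}w_j<2p_j,\qquad q_j\le\tilde p_j<2q_j,\qquad \tilde p_j\le\ell_j<2\tilde p_j .
\end{equation}

Every released job has a counter $x_j$, initially $w_j$. The job is \emph{active} while $x_j>0$, and \emph{untouched} while $x_j=w_j$.

At each release we build a \emph{plan} for the active jobs. Simultaneous releases are handled one at a time. The plan is a preemptive schedule on an auxiliary unit speed machine, whose time axis we call \emph{height}. Job $j$ is available from height $q_j$ on and requires total height $x_j/y_{k_j}$. Thus one unit of height assigned to $j$ \emph{holds} $y_{k_j}$ units of work. The plan is filled from height $0$ upwards. Each height is given to the job of highest \emph{priority} among the available jobs whose requirement is not yet met. A job of higher level has priority, and within a level the younger job has priority.

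Until the next release, the rule executes the plan \emph{from the top down}. It selects the job that owns the highest remaining piece, decreases its counter at rate $s(t)$, and shortens the piece from above accordingly.

The real machine works on the selected job at speed $s(t)/(1-\delta)$. The job has therefore received its whole workload, and is \emph{finished}, as soon as $x_j\le\delta w_j$. A finished job stays in the plans until its counter is zero. The real machine idles when the selected job is finished or no job is active.

\begin{lemma}\label{lem:plan}
Every newly built plan has the following properties.
\begin{enumerate}
\item[(a)] If $i$ has priority over $j$, then every part of $j$ above height $q_i$ lies above all of $i$.
\item[(b)] For every $h$, the plan holds at least as much work in $[0,h]$ as any assignment of heights to active jobs that respects the floors and exceeds no job's requirement.
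\end{enumerate}
\end{lemma}

\begin{proof}
From height $q_i$ until the requirement of $i$ is met, no job of lower priority is placed. This proves~(a).

For~(b), let $H_k$ be the total height in $[0,h]$ assigned to jobs of level at least $k$. The work held in $[0,h]$ equals $\sum_k(y_k-y_{k-1})H_k$. Restricted to the jobs of level at least $k$, the plan is a schedule that never idles while a job is available. Such a schedule maximizes the amount processed by any given moment. So the plan maximizes all the $H_k$ at once.
\end{proof}

The next lemma says that the upper part of the plan is no larger than a queue that is spared a chosen set $V$ of jobs.

\begin{lemma}\label{lem:bar}
Let $V\subseteq J[0,t]$ and $h=3\sum_{u\in V}\tilde p_u$. Let $X$ be the work that the remaining plan holds above height $h$ at time $t$, after the releases at that time. Then there is $a\in[0,t]$ such that
\[
X\le w(J[a,t]\setminus V)-\int_a^t s ,
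\]
and every job that is active at time $t$ and has floor at least $h$ belongs to $J[a,t]$.
\end{lemma}

\begin{proof}
Follow the run with a bar that starts at height $0$ and rises by $3\tilde p_u$ whenever a job $u\in V$ is released. At time $t$ the bar is at height $h$. We track the work held above the bar.

When a job $j\notin V$ is released, the remainder of the old plan is an admissible assignment. By Lemma~\ref{lem:plan}(b) the work below the bar does not decrease, so the work above it grows by at most $w_j$.

Suppose that $j\in V$ is released while the bar is at height $h_0$. Keep the old plan on $[0,h_0]$ and give $j$ the interval $[h_0+q_j,\,h_0+q_j+\ell_j]$. By~\eqref{eq:round} this interval lies below the new bar. So the work below the bar grows by at least $w_j$, and the work above it does not grow.

Between releases, the work above the bar decreases at rate $s$ as long as it is positive, because the plan is executed from the top.

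Let $X^-(\tau)$ be the work above the bar at time $\tau$, before the releases at that time. This function is left-continuous and $X^-(0)=0$. So there is a largest $a\le t$ with $X^-(a)=0$. Adding up the changes from time $a$ on gives the inequality. Finally, suppose that a job with floor at least $h$ is released before $a$ and is still active at time $t$. It would contribute a positive amount to $X^-(a)$, which is impossible.
\end{proof}

\section{Mechanism design problem}

We first fix the parameters of the ordering rule.
\begin{itemize}
\item In Problem A, let $\delta=1/\alpha$ and $s=G^{1/\alpha}$. The real power is at most $(1-1/\alpha)^{-\alpha}G\le4G$.
\item In Problem B, let $\delta=\eps/(1+\eps)$ and $s=1$. The real speed is $1+\eps$.
\end{itemize}
This defines a \emph{run} for every instance. Let $C_j(\theta)$ be the time at which job $j$ finishes in the run where it has type $\theta$ and all other jobs have their declared types.

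A \emph{variant} of a type $(r,w,p)$ is a type $(r',w',p')$ with
\[
0\le r'\le r,\qquad 0<w'\le w,\qquad p'\ge p .
\]
Every type is a variant of itself. Passing to a variant does not make a job younger, does not raise its level and does not lower its floor.

The operator executes the run on the declared instance. If user $j$ has declared $\hat\theta=(\hat r,\hat w,\hat p)$, his job is delivered at time
\begin{equation}\label{eq:delivery}
D_j(\hat\theta)=\sup\{C_j(\theta'):\theta'\text{ is a variant of }\hat\theta\},
\end{equation}
and he pays
\begin{equation}\label{eq:payment}
b_j=\int_0^{\hat p}\big(D_j(\hat r,\hat w,x)-D_j(\hat\theta)\big)\,dx .
\end{equation}
The latter is the payment formula of Myerson~\cite{Myerson} and of Archer and Tardos~\cite{ArT}.

Since $D_j(\hat\theta)\ge C_j(\hat\theta)$, the job is finished when it is delivered. For $t\ge\hat r$, we have $D_j(\hat\theta)\le t$ exactly when every variant is finished by time $t$ in its own run. This depends only on the declarations received by time $t$, so the mechanism is online.

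\subsection{Truthfulness}

We begin with an estimate for the run of a single variant. We need it here to show that delivery times and payments are finite, and again for the competitive ratio. For a set $U$ of jobs and an integer $k$ define
\[
B_k(U)=\sum_{u\in U}p_u\,2^{-\gamma|k-k_u|}.
\]
Clearly $B_k(U)\le p(U)$. If $\gamma>0$, then $1-2^{-\gamma}\ge\gamma/2$ gives
\begin{equation}\label{eq:sum}
\sum_{k\in\mathbb Z}B_k(U)=\frac{1+2^{-\gamma}}{1-2^{-\gamma}}\,p(U)\le\frac4\gamma\,p(U).
\end{equation}

\begin{lemma}\label{lem:variant}
Let $U$ be a cover of the instance $J$ at time $t$ for a reference speed $s$, and let $j\in J[0,t]\setminus U$ have level $k$. Replace $j$ by a variant, apply the ordering rule with reference speed $s$, and suppose that the variant is unfinished at time $t$. Then
\begin{enumerate}
\item[(a)] the original penalty of $j$ satisfies $p_j\le24B_k(U)$;
\item[(b)] the other jobs of level $k$ that are released and untouched at time $t$ have total penalty at most $12B_k(U)$.
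\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=\{u\in U:\gamma(k-k_u)\le1\}$ and $h=3\sum_{u\in V}\tilde p_u$. For $u\in V$ we have
$2^{\gamma k}\tilde p_u=p_u2^{\gamma(k-k_u)}\le4p_u2^{-\gamma|k-k_u|}$.
For $u\in U\setminus V$ we have $\gamma>0$ and $m:=k-k_u>1/\gamma$. Using~\eqref{eq:round} and $2^{-1/\gamma}=\delta$, we get
\[
2^{-k}w_u\le 2p_u2^{-m}\le 2p_u2^{-\gamma m}\,2^{-(1-\gamma)/\gamma}=4\delta\,p_u2^{-\gamma m}.
\]
Summing these bounds gives
\begin{equation}\label{eq:split}
2^{\gamma k}h\le12B_k(V),\qquad 2^{-k}w(U\setminus V)\le4\delta B_k(U\setminus V).
\end{equation}

Let $J'$ be the modified instance, and let primes denote the parameters of the variant. Apply Lemma~\ref{lem:bar} to $J'$ and $V$, obtaining $X$ and $a$. Since $U$ is a cover of $J$,
\[
w(J[a,t]\setminus V)-\int_a^t s\le w(U\setminus V).
\]
If $r'_j<a$, then $J'[a,t]$ consists of unchanged jobs of $J[a,t]$, and so $X\le w(U\setminus V)$. If $r'_j\ge a$, then also $r_j\ge a$. In this case $J'[a,t]$ and $J[a,t]$ contain the same users, and we get the stronger bound
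\begin{equation}\label{eq:slack}
X\le w(U\setminus V)-(w_j-w'_j).
\end{equation}

We prove~(b). Jobs of level $k$ hold at most $hy_k$ work below height $h$ and at most $X$ above it. By~\eqref{eq:round} and~\eqref{eq:split}, the untouched ones have total penalty at most
\[
2^{-k}(hy_k+X)\le 2^{\gamma k}h+2^{-k}w(U\setminus V)\le12B_k(U).
\]

We turn to~(a). If $q_j<h$, then $p_j=2^{\gamma k}\tilde p_j<2\cdot2^{\gamma k}h\le24B_k(U)$. Otherwise $q'_j\ge q_j\ge h$. The variant is active at time $t$, so $r'_j\ge a$ by Lemma~\ref{lem:bar}, and~\eqref{eq:slack} holds. The counter of the variant exceeds $\delta w'_j$, and all of this work is held above $h$. Hence $X>\delta w'_j$, and
\[
w(U\setminus V)>w_j-(1-\delta)w'_j\ge\delta w_j .
\]
For $\delta=0$ this is impossible, because then $V=U$. For $\delta>0$, it combines with~\eqref{eq:split} to give $p_j\le2^{-k}w_j\le4B_k(U)$.
\end{proof}

\begin{lemma}\label{lem:power}
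In the run for Problem A on any instance, every job $j$ that is released and unfinished at time $t$ satisfies $p_j\le48G(t)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:glue} with $g=G$ and $K=1$ gives a cover $U$ at time $t$ for the reference speed with $p(U)\le2G(t)$. If $j\in U$ we are done. Otherwise apply Lemma~\ref{lem:variant}(a), taking the job as its own variant.
\end{proof}

\begin{theorem}\label{thm:truthful}
In both problems the delivery times are finite, the payments are finite and nonnegative, and the mechanism is truthful.
\end{theorem}

\begin{proof}
Fix a user $j$ and the declarations of the others, and write $D$ for $D_j$. A variant of a variant is a variant. By~\eqref{eq:delivery}, the function $D(r,w,p)$ is therefore nondecreasing in $r$ and $w$, and nonincreasing in $p$.

Let $j$ declare $\hat\theta=(\hat r,\hat w,\hat p)$, and let $W$ be the total declared work. Consider the run of a variant of $(\hat r,\hat w,x)$, for $x>0$. While the variant is released and unfinished, some counter decreases at the reference speed. In Problem A this speed is at least $(x/48)^{1/\alpha}$ by Lemma~\ref{lem:power}. Hence
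\[
D(\hat r,\hat w,x)\le\hat r+(48/x)^{1/\alpha}\,W,
\]
which is integrable at $x=0$. In Problem B the bound is $\hat r+W$. So~\eqref{eq:payment} is finite, and it is nonnegative by monotonicity.

Let $(r,w,p)$ be the true type. The cost of the user can be written as
\[
p\,(D(\hat\theta)-r)+b_j
=\int_0^p\big(D(\hat r,\hat w,x)-r\big)\,dx+\int_p^{\hat p}\big(D(\hat r,\hat w,x)-D(\hat\theta)\big)\,dx .
\]
The first integral is smallest for $\hat r=r$ and $\hat w=w$. The second is nonnegative whether $\hat p$ is larger or smaller than $p$, and it vanishes for $\hat p=p$. So the true type minimizes the cost.
\end{proof}

\subsection{Efficiency}

From now on the declarations are true and form the instance $J$. Fix a time $t$, and let
\[
I=\{j: r_j\le t<D_j\}
\]
be the set of jobs awaiting delivery. For each $j\in I$ choose a variant that is unfinished at time $t$ in its own run. We call this run the \emph{witness run} of $j$, and denote its reference speed by $s_j$. The main step is to show that one witness run accounts for a whole level of $I$.

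\begin{lemma}\label{lem:held}
Suppose that $U$ is a cover of $J$ at time $t$ for each of the speeds $s_j$, $j\in I$. Then for every $k$, the set $I_k$ of jobs of level $k$ in $I\setminus U$ satisfies $p(I_k)\le180B_k(U)$. Consequently, if $\gamma>0$ then
\[
p(I)\le(1+720/\gamma)\,p(U).
\]
\end{lemma}

\begin{proof}
Assume $I_k\neq\emptyset$. For $i\in I_k$, let $\Lambda_i$ be the total length of the jobs of $I_k$ that are older than $i$. Let $j$ be the youngest job of $I_k$ with $\Lambda_j<6q_j$. There is such a job, because the oldest one qualifies.

We claim that in the witness run of $j$, every job $i\in I_k$ younger than $j$ is untouched at time $t$. We argue by induction in order of age. Let $S$ be the set of jobs of $I_k$ strictly between $j$ and $i$ in age, and assume that they are untouched at time $t$. Consider any plan that is executed during a nontrivial part of $[r_i,t]$. It contains the variant of $j$, and it contains the jobs of $S$ with their full lengths. Job $i$ has priority over all of these, since they are older and their level is at most $k$. There are two cases.

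\emph{Case $q_i\le q_j$.} The floor of the variant is at least $q_j\ge q_i$. By Lemma~\ref{lem:plan}(a), the variant lies entirely above $i$. It is still active at time $t$, so the execution of this plan does not reach $i$ by then.

\emph{Case $q_i>q_j$.} Floors are powers of two, so $q_i\ge2q_j$. We have $\Lambda_i\ge6q_i$ by the choice of $j$, and $\ell_j<4q_j$ by~\eqref{eq:round}. The total length of $S$ is therefore
\[
\Lambda_i-\Lambda_j-\ell_j>6q_i-10q_j\ge q_i .
\]
So a part of $S$ of positive length lies above height $q_i$, and by Lemma~\ref{lem:plan}(a) it lies above all of $i$. The jobs of $S$ are untouched at time $t$, so again the execution does not reach $i$ by then.

This proves the claim. By Lemma~\ref{lem:variant}(b), applied with speed $s_j$, the jobs of $I_k$ younger than $j$ have total penalty at most $12B_k(U)$. By~\eqref{eq:round}, those older than $j$ have total penalty at most $2^{\gamma k}\Lambda_j<6\cdot2^{\gamma k}q_j\le6p_j$. Lemma~\ref{lem:variant}(a) now gives
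\[
p(I_k)\le12B_k(U)+7p_j\le180B_k(U).
\]
The last statement follows from $p(I)\le p(U)+\sum_k p(I_k)$ and~\eqref{eq:sum}.
\end{proof}

In Problem B all witness runs have the same speed, and the lemma applies at once.

\begin{theorem}\label{thm:B}
For Problem B with $0<\eps\le1$, the mechanism is $O(\log(1+1/\eps))$-competitive. For $\eps=0$ it is $O(1+\log\Delta)$-competitive, where $\Delta$ is the ratio of the largest to the smallest density in the instance. The mechanism need not know $\Delta$.
\end{theorem}

\begin{proof}
Let $U$ be the set of jobs that are released and uncompleted at time $t$ in an optimal unit speed schedule. It is a cover for speed $1$. For $\eps>0$ we have $1/\gamma=\log(1+1/\eps)$, so Lemma~\ref{lem:held} gives
\[
p(I)\le\big(1+720\log(1+1/\eps)\big)\,p(U).
\]
For $\eps=0$, the jobs of $J$ occupy at most $2+\log\Delta$ levels, and $p(I_k)\le180\,p(U)$ for each of them. Hence $p(I)\le(1+180(2+\log\Delta))\,p(U)$. In both cases we integrate over $t$.
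\end{proof}

In Problem A a variant changes the speed, and may raise or lower it. A separate cover for each witness run would not be enough, since the sum over levels in~\eqref{eq:sum} requires a single set $U$. We construct a common cover for the pointwise minimum of the speeds.

\begin{theorem}\label{thm:A}
For Problem A the mechanism is $O(\log\alpha)$-competitive, with an absolute constant valid for all $\alpha\ge2$.
\end{theorem}

\begin{proof}
We show that
\begin{equation}\label{eq:local}
p(I)\le50\,(1+720\log\alpha)\,G(t),
\end{equation}
where $G$ refers to the instance $J$. We may assume $I\ne\emptyset$. Let $G_j$ be the corresponding function for the instance in the witness run of $j$, so that $s_j=G_j^{1/\alpha}$. Put $g=\min_{j\in I}G_j$. We verify the assumption of Lemma~\ref{lem:glue} for the instance $J$, the function $g$ and $K=49$.

Fix $\tau\le t$ and choose $j\in I$ with $G_j(\tau)=g(\tau)$. By the definition of $G_j$, the instance in the witness run of $j$ has a cover $U'$ at time $\tau$ for the constant speed $g(\tau)^{1/\alpha}$, with penalty at most $g(\tau)$. This instance differs from $J$ only in job $j$.
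\begin{itemize}
\item If $r_j>\tau$, then $U'\setminus\{j\}$ is a cover of $J$ for the same time and speed. Its penalty is at most $g(\tau)$.
\item If $r_j\le\tau$, then $U'\cup\{j\}$ is such a cover, with penalty at most $g(\tau)+p_j$. The variant of $j$ is released by time $\tau$. It is unfinished at time $t$, and hence at time $\tau$. Lemma~\ref{lem:power}, applied to the witness run, gives $p_j\le p'_j\le48G_j(\tau)=48g(\tau)$.
\end{itemize}
In both cases the penalty is at most $49g(\tau)$.

Lemma~\ref{lem:glue} thus gives a cover $U$ of $J$ at time $t$ for the speed $g^{1/\alpha}$, with $p(U)\le50G(t)$. Since $g^{1/\alpha}\le s_j$, it is a cover for every $s_j$. As $1/\gamma=\log\alpha$, Lemma~\ref{lem:held} yields~\eqref{eq:local}.

The real power at time $t$ is at most $4G(t)$. Integrating over $t$ and using Lemma~\ref{lem:energy}, we obtain
\[
E+F\le\big(4+50(1+720\log\alpha)\big)\int_0^\infty G(t)\,dt
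\le 8\big(4+50(1+720\log\alpha)\big)\,\OPT. \qedhere
\]
\end{proof}

\subsection{Fixing delivery times on arrival}

A common way to obtain a truthful online mechanism is to let each arriving user choose from a menu of delivery times and prices. We finish by showing that no deterministic mechanism of this kind comes close to Theorem~\ref{thm:A}. The proof does not use truthfulness.

\begin{theorem}\label{thm:prompt}
Every deterministic online algorithm for Problem A that fixes $D_j$ at time $r_j$ has competitive ratio $\Omega(\alpha/\log\alpha)$.
\end{theorem}

\begin{proof}
Let the algorithm be $\rho$-competitive with $\rho\ge1$, and put $T=2\rho$. Release a job of type $(0,1,1)$. Running it alone at speed $1$ costs $2$, so the algorithm must fix a delivery time of at most $T$.

For a large integer $N$, add $N$ jobs of penalty $1$ and workload $T/N$, released at the times $T/N,2T/N,\dots,T$. Running at speed $1$ and serving the small jobs as they arrive costs $3T+2\le4T$. So the cost of the algorithm is at most $4\rho T$, whatever $N$ is.

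By H\"older's inequality, the algorithm does at most $\lambda^{1-1/\alpha}(4\rho T)^{1/\alpha}$ work in any interval of length $\lambda$. Choose $\lambda>0$ so that this equals $1/4$. Suppose that at least $1/2$ unit of work remains at time $T$. All of it belongs to small jobs, so at least $N/(4T)$ of them wait throughout $[T,T+\lambda]$. For large $N$ this costs more than $4\rho T$.

Hence the algorithm does at least $T+1/2$ work in $[0,T]$. By convexity it spends energy at least $T(1+1/(2T))^\alpha$. It follows that $(1+1/(4\rho))^\alpha\le4\rho$, and therefore $\alpha\le8\rho\ln(4\rho)$.
\end{proof}

\section{Final remark}

We do not know whether the logarithmic bounds of Theorems~\ref{thm:B} and~\ref{thm:A} are the best possible for truthful mechanisms. Our analysis loses this factor in one place only: Lemma~\ref{lem:held} may use a different witness run for each level. We have also not studied how to evaluate the speed rule and the supremum in~\eqref{eq:delivery} efficiently.

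Of the three goals set in~\cite{DJV}, our mechanism achieves truthfulness and efficiency against the unrestricted optimum, with online arrivals and private workloads. It does not achieve budget balance. We leave open whether a ratio polylogarithmic in $\alpha$ is compatible with payments that cover the energy and exceed it by a factor depending only on $\alpha$.

\end{document}
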